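# Exact Limits of Accuracy in Estimating Cross-Classification Probabilities of Nearest-Neighbor Classifiers with Hölder Class Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A map made by a nearest neighbor (NN-) classifier is judged by the cross-classification (CC-) probabilities of that classifier. They depend on the training set and are usually estimated by cross-validation (CV). We find how much any other estimator can gain. The number of neighbors is fixed, the class sizes grow proportionally, and the class densities on $[0,1]^d$ are $\beta$-Hölder and bounded away from zero. The normed mean squared error of the CV-estimator tends to a series $\sigma_1^2+\sigma_2^2+\cdots$. If $d/(2\beta)\notin\{2,3,\dots\}$, the exact minimax constant is the supremum, over the model, of the sum of the first $J=\max(1,\lfloor d/(2\beta)\rfloor)$ terms. For the $1NN$-classifier we compute all terms. Cross-validation is then suboptimal at every smoothness, by an amount of order $2^{-J}$, and the bound jumps at $\beta=d/4,d/6,d/8,\dots$. For this classifier we also find, apart from boundary cases, when one estimator can be minimax for two degrees of smoothness. The answer depends on the parity of $J$.

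**Key words:** nearest-neighbor classifiers, confusion matrix, cross-validation, minimax lower bound, adaptation, Poisson point processes.

**AMS subject classification:** 62H30, 62G20, 62C20.

## 1 Introduction

Land-cover maps are often made by giving each pixel the class of the field plots nearest to it in a space of spectral features. A user of such a map needs the CC-probabilities. The CC-probability $p_{rs}(\mathbb T)$ is the probability that the classifier built from the training set $\mathbb T$ puts a new object of class $r$ into class $s$. Field data are expensive, so the same set $\mathbb T$ has to serve for estimating it.

Belyaev (2005) studied the leave-one-out CV-estimators of these probabilities for continuous positive class densities. He bounded their bias and proposed a resampling method for assessing their deviations. He also remarked that it is hard to say how accurately the CC-probabilities can be estimated at all.

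We answer this question asymptotically for $kNN$-classifiers with fixed $k$, proportional class sizes and $\beta$-Hölder densities on $[0,1]^d$ that are bounded away from zero. The variance of the CV deviation splits into components $\sigma_j^2$, the $j$th of which is due to interactions of $j$ training points. Let $J=\max(1,\lfloor d/(2\beta)\rfloor)$, and exclude the smoothness values $d/4,d/6,\dots$. The results are as follows.

- All components with $j>J$ can be removed (Theorem 1). In the minimax sense no part of the first $J$ can be removed (Theorem 2).
- For the $1NN$-classifier the removable part is of order $2^{-J}$ (Theorem 4). In an example with $J=1$ it is 95% of the mean squared error.
- Let $\beta'<\beta$. Put $\alpha=J\beta+\beta'$ for even $J$ and $\alpha=(J-1)\beta+2\beta'$ for odd $J$. If $\alpha>d/2$, one estimator is minimax for both degrees of smoothness. If $\alpha<d/2$ and the classifier is $1NN$, every estimator that is minimax for $\beta$ loses even the root-$n$ rate for $\beta'$ (Theorem 3).

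Upper bounds of order $1/n$ for the mean squared error of CV go back to Rogers and Wagner (1978); see also Devroye, Györfi and Lugosi (1996). Smoothed and plug-in alternatives were studied by Glick (1978), Lugosi and Pawlak (1994) and Iyengar, Lam and Wang (2024). We know of no earlier exact bound for NN-classifiers under smoothness assumptions. Information bounds for random targets in mixture models are due to Zhang (2005). The threshold $d/4$ and corrections by $U$-statistics are familiar from the estimation of integral functionals, see Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008). There the rate deteriorates below $d/4$. Here only the constant changes.

The closest work is Yi and You (2026) on the missing mass of nearly uniform discrete laws. They find a sequence of minimax constants, with transitions at relative tolerances $n^{-1/(2j)}$. Their proofs correct the Good–Turing estimator by orthogonal projection and use finite-difference priors, and Theorems 1 and 2 follow the same plan. In our problem the reference densities are unknown, the perturbations are functions, and neighboring observations interact. Yi and You leave adaptation open. Theorem 3 answers the corresponding question for NN-classifiers.

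Sections 2 and 3 describe the model and the variance components. The improved estimators are constructed in Section 4, and the lower bound is proved in Section 5. Section 6 treats unknown smoothness. Explicit formulas and a numerical example are given in Section 7, and Section 8 contains a discussion.

## 2 Classes and training sets

The feature space is $\mathfrak X=[0,1]^d$ with the Euclidean distance. The set of classes is $\mathcal K_0=\{1,\dots,k_0\}$, $k_0\ge2$. We write $z=(x,c)$ for a point $x$ marked with class $c$.

**Assumption A1.** *The training set $\mathbb T$ consists of independent marked points. Of these, $m_c$ have class $c$ and density $f_c$ on $\mathfrak X$. As $n=\sum_c m_c\to\infty$, we have $m_c/n\to\pi_c>0$.*

This assumption holds throughout. Let $C^\beta$ be the Hölder space of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$.

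**Definition 1.** *A $\beta$-model, $\beta>0$, is a nonempty set $\mathcal F$ of density vectors $\mathbf f=(f_c)$ that is bounded in $C^\beta$, is relatively open among the density vectors in $C^\beta$, and has all its densities uniformly bounded away from zero.*

Examples are the set $\{\|f_c\|_{C^\beta}<L,\ \min f_c>1/L\text{ for all }c\}$ and a small ball around a positive $\mathbf f$. Our statements are therefore both global and local. Put
$$J=J(\beta)=\max(1,\lfloor d/(2\beta)\rfloor).$$
Always $2(J+1)\beta>d$. We call $\beta$ *noncritical* if $d/(2\beta)\notin\{2,3,\dots\}$. In that case also $2j\beta<d$ for $2\le j\le J$.

Let $\lambda(x)=(\pi_cf_c(x))_{c\in\mathcal K_0}$. We fix a compact box $\Lambda\subset(0,\infty)^{k_0}$ containing these vectors for the models under consideration.

A *convergent sequence* is a sequence of density vectors $\mathbf f^n$ tending uniformly to a continuous $\mathbf f$ with $\lambda(x)\in\Lambda$. The training set of size $n$ is then drawn from $\mathbf f^n$, while $\lambda(x)$ refers to the limit. By the Arzelà–Ascoli theorem, it is enough to check uniform statements about a model along convergent sequences.

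## 3 Nearest neighbor classifiers and their variance components

Fix $k\ge1$, a function $g:\mathcal K_0^k\to\mathcal K_0$, and classes $r,s$, possibly equal. Given a configuration $\eta$ of marked points, the $kNN$-classifier applies $g$ to the classes of the $k$ points nearest to $x$, taken in order of distance. Ties are broken lexicographically. Let $u(x,\eta)$ be the indicator that the result is $s$. For $z=(x,c)$ put $u(z,\eta)=\mathrm I(c=r)u(x,\eta)$.

Let $X_1,\dots,X_{m_r}$ be the training points of class $r$. Superscripts on $\mathbb T$ indicate which of them are deleted. The CC-probability and its CV-estimator are
$$p_{rs}(\mathbb T)=\int u(x,\mathbb T)f_r(x)\,dx,\qquad \hat p^{CV}=\frac1{m_r}\sum_i u(X_i,\mathbb T^i).$$

**Definition 2.** *The risk of an estimator $\tilde p=\tilde p_n(\mathbb T)$ is $R_n(\tilde p,\mathbf f)=m_r\mathrm E_{\mathbf f}(\tilde p-p_{rs}(\mathbb T))^2$. The estimator is asymptotically minimax on $\mathcal F$ if $\sup_{\mathcal F}R_n(\tilde p,\cdot)-\inf_{p'}\sup_{\mathcal F}R_n(p',\cdot)\to0$.*

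Locally the training set looks like a Poisson process. For $\lambda\in\Lambda$, let $\eta$ be the Poisson process on $\mathbb R^d\times\mathcal K_0$ in which class $c$ has intensity $\lambda_c$. Its intensity measure is $\mu_\lambda$, and norms and inner products of kernels refer to powers of $\mu_\lambda$. Put $\nabla_zF(\eta)=F(\eta+z)-F(\eta)$ and let $\nabla^j$ be the iterated difference. For square integrable $F,F'$ we have the Fock space identity (Last and Penrose 2011, Theorem 1.1)
$$\operatorname{Cov}_\lambda(F,F')=\sum_{j\ge1}\frac1{j!}\langle \mathrm E_\lambda\nabla^jF,\mathrm E_\lambda\nabla^jF'\rangle_\lambda .\tag{1}$$

Write $z_{-i}$ for the list $z_1,\dots,z_j$ without $z_i$. Define $\psi(\lambda)=\mathrm E_\lambda u(0,\eta)$ and
$$\kappa_{j,\lambda}(z_1,\dots,z_j)=\sum_{i=1}^j\mathrm E_\lambda\nabla^{j-1}_{z_{-i}}u(z_i,\eta),\qquad v_j(\lambda)=\frac1{j!}\int \mathrm I(x_1\in[0,1]^d)\,\kappa_{j,\lambda}^2\,d\mu_\lambda^j .$$

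**Definition 3.** *Let $X$ have density $f_r$. The variance components and their partial sums are*
$$\sigma_1^2(\mathbf f)=\operatorname{Var}\psi(\lambda(X)),\qquad \sigma_j^2(\mathbf f)=\frac1{\pi_r}\int_{\mathfrak X} v_j(\lambda(x))\,dx\quad(j\ge2),\qquad S_K=\sum_{j=1}^K\sigma_j^2 .$$

We need three properties of these quantities.

First, the kernels are symmetric and translation invariant, and they decay away from the diagonal. Indeed, the $i$th difference is bounded by $2^{j-1}$. It vanishes if $\eta$ has $k$ points closer to $x_i$ than one of the added points. Hence, uniformly on $\Lambda$,
$$|\kappa_{j,\lambda}|\le C_j\exp\{-\operatorname{diam}(x_1,\dots,x_j)^d/C_j\}.\tag{2}$$

Second, $\kappa_{j,\lambda}$ is continuous in $\lambda$, uniformly in its arguments. The $k$ nearest points to $x_i$ lie in a large fixed ball around $x_i$ with probability close to one, and the law of $\eta$ on that ball is continuous in total variation. By (2), $v_j$ is continuous too.

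Third, the series converges uniformly. The difference $\nabla^2_{z,z'}u(0,\eta)$ is bounded by 2. It vanishes unless both points lie in the ball around $0$ that reaches the $k$th nearest point of $\eta$. The $\mu_\lambda$-measure of this ball has the gamma law with shape $k$. Applying (1) to this difference and integrating over $z,z'$ gives
$$\sum_{j\ge3}\frac{\|\mathrm E_\lambda\nabla^{j-1}u(0,\eta)\|_\lambda^2}{(j-3)!}\le4k(k+1).$$
The triangle inequality and translation invariance give $v_j\le \lambda_rj^2\|\mathrm E_\lambda\nabla^{j-1}u(0,\eta)\|_\lambda^2/j!$. Therefore
$$\sum_{j>M}v_j(\lambda)\le C/M,\qquad M\ge2,\ \lambda\in\Lambda.\tag{3}$$
Thus $S_\infty$ is finite, and every $S_K$, $K\le\infty$, is continuous under uniform convergence of $\mathbf f$.

## 4 CV-estimators and their corrections

We show that the risk of CV tends to $S_\infty$ and can be reduced to $S_J$. We first work with the Poisson process in one cube and then pass to the training set.

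Let $\Omega=[0,\ell]^d$. A *bump* is a $C^\infty$ function with compact support in the interior of $\Omega$ that is orthogonal to all polynomials of degree at most $\beta$. Choose a finite-dimensional space of bumps, and let $V$ consist of the functions on $\Omega\times\mathcal K_0$ whose sections all lie in that space.

Let $h_{j,\lambda}$ be the orthogonal projection on $V^{\otimes j}$ of the restriction of $\kappa_{j,\lambda}$ to the cube. The projection operator does not depend on $\lambda$. Put $\tilde v_j(\lambda)=\ell^{-d}\|h_{j,\lambda}\|_\lambda^2/j!$, so that $\tilde v_j\le v_j$. For $0<\delta<1$ we call $(M,\ell,V)$ a *$\delta$-frame* if $\ell\ge\delta^{-4}$ and
$$\sum_{j=2}^\infty v_j-\sum_{j=2}^M\tilde v_j\le\delta\quad\text{on }\Lambda.\tag{4}$$

**Lemma 1.** *For every $\delta$, every sufficiently large $M$ and then every sufficiently large $\ell$, some $V$ gives a $\delta$-frame. Every larger $V$ does too.*

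*Proof.* By (3) it is enough to approximate one $v_j$, $j\ge2$. By (2), the squared norm of the restricted kernel, divided by $j!\ell^d$, tends to $v_j$ uniformly on $\Lambda$.

Let $\Pi_i$ project the variable $x_i$ on the polynomials of degree at most $\beta$ in $L^2(\Omega)$. By scaling, its kernel is bounded by $C\ell^{-d}$. So $|\Pi_1\kappa_j|\le C\ell^{-d}\int|\kappa_j|\,dx_1$. By (2) the last integral is bounded, and its integral over the other $j-1$ variables is $O(\ell^d)$. Hence $\|\Pi_i\kappa_j\|^2=O(1)$, and
$$\Big\|\kappa_j-\prod_i(1-\Pi_i)\kappa_j\Big\|\le\sum_i\|\Pi_i\kappa_j\|=o(\ell^{d/2}).$$

Bumps are dense in the orthogonal complement of the polynomials, because that complement is closed and has finite codimension. For fixed $\ell$ the restricted kernels, $\lambda\in\Lambda$, form a compact set in $L^2$. So one finite-dimensional space approximates them all. Enlarging $V$ can only increase $\tilde v_j$. ∎

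From now on a frame with $M>J$ is fixed while $n\to\infty$. The constants in $O(\delta)$ never depend on the frame. Other constants may.

For a finite configuration $\zeta$ in $\Omega$ and a symmetric $h\in V^{\otimes j}$, let $U[h](\zeta)$ be the sum of $h$ over the $j$-point subsets of $\zeta$. Bumps integrate to zero. Hence $\mathrm E_\lambda\nabla^iU[h]$ equals $h$ for $i=j$ and vanishes for all other $i\ge0$. Write $U_{j,\lambda}=U[h_{j,\lambda}]$.

Next we average the classifier over the points outside the cube and form its CV deviation inside:
$$\bar u_\lambda(x,\zeta)=\mathrm E_\lambda u(x,\zeta+\eta|_{\Omega^c}),\qquad w_\lambda(\zeta)=\sum_{z\in\zeta}\bar u_\lambda(z,\zeta-z)-\lambda_r\int_\Omega\bar u_\lambda(x,\zeta)\,dx .$$
As in Section 3, $\bar u_\lambda$ is continuous in $\lambda$, uniformly in $x$ and $\zeta$.

The Mecke formula $\mathrm E\sum_{z\in\eta}F(z,\eta-z)=\int\mathrm EF(z,\eta)\,\mu_\lambda(dz)$ gives, for a finite configuration $A$ in the cube,
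$$\mathrm E_\lambda w_\lambda(\eta|_\Omega+A)=\sum_{z\in A}\mathrm E_\lambda u(z,\eta+A-z).$$
Taking alternating sums, we get $\mathrm E_\lambda\nabla^jw_\lambda=\kappa_{j,\lambda}$ on the cube. Let $N_c$ count the points of class $c$. From (1) and (4), for $2\le j\le M$,
$$\begin{gathered}\ell^{-d}\operatorname{Var}_\lambda w_\lambda=\lambda_r\psi^2+\sum_{i=2}^M\tilde v_i+O(\delta),\qquad \ell^{-d}\operatorname{Cov}_\lambda(w_\lambda,N_c)=\mathrm I(c=r)\lambda_r\psi,\\ \operatorname{Cov}_\lambda(w_\lambda,U_{j,\lambda})=\operatorname{Var}_\lambda U_{j,\lambda}=\ell^d\tilde v_j .\end{gathered}\tag{5}$$
These $U_{j,\lambda}$ are uncorrelated with each other and with the counts.

We return to the training set. Divide $\mathfrak X$ into $\lfloor n^{1/d}/\ell\rfloor^d$ equal cubic *cells* $Q$ with centers $x_Q$. Identify each cell with $\Omega$ by translation and dilation, and let $\mathbb T_Q$ be its content. Every exponential moment of $|\mathbb T_Q|$ is bounded uniformly in $n$ and $Q$.

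For functions of a configuration, $F\simeq F'$ will mean $|F(\zeta)-F'(\zeta)|\le o(1)C^{|\zeta|}$, uniformly in $\zeta$ and in the cell.

**Lemma 2.** *Let $x\mapsto F_x$ and $x\mapsto F'_x$ be continuous on $\mathfrak X$ in the norm $\sup_\zeta C^{-|\zeta|}|F(\zeta)|$, and let $F_Q\simeq F_{x_Q}$, $F'_Q\simeq F'_{x_Q}$. Along a convergent sequence, $n^{-1}\operatorname{Cov}(\sum_QF_Q(\mathbb T_Q),\sum_QF'_Q(\mathbb T_Q))$ tends to*
$$\frac1{\ell^d}\int\operatorname{Cov}_{\lambda(x)}(F_x,F'_x)\,dx-\sum_c\frac1{\pi_c\ell^{2d}}\int\operatorname{Cov}_{\lambda(x)}(F_x,N_c)\,dx\int\operatorname{Cov}_{\lambda(x)}(F'_x,N_c)\,dx.$$

*Proof.* Let $\mathrm E^\circ$ refer to the Poisson process with intensities $m_cf^n_c$. Consider one cell or a union of two, with class counts $N_c$, their means $\nu_c$, and $N=\sum N_c$. The law of its content has the following density relative to the Poisson law:
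$$\prod_c\frac{m_c(m_c-1)\cdots(m_c-N_c+1)}{m_c^{N_c}}\Big(1-\frac{\nu_c}{m_c}\Big)^{m_c-N_c}e^{\nu_c}=1+\sum_c\frac{N_c-(N_c-\nu_c)^2}{2m_c}+O\Big(\frac{(1+N)^{10}}{n^2}\Big).$$
For $N\le n^{1/4}$ this is Taylor's formula. For larger $N$ it holds because the left side is bounded.

Center the functions under $\mathrm E^\circ$. Their actual means are then $O(1/n)$, and a covariance within one cell differs from its Poisson value by $O(1/n)$. For $Q\ne Q'$, only the cross term in $(N_c-\nu_c)^2$ contributes at order $1/n$, so
$$\operatorname{Cov}(F_Q,F'_{Q'})=-\sum_cm_c^{-1}\operatorname{Cov}^\circ(F_Q,N_{Q,c})\operatorname{Cov}^\circ(F'_{Q'},N_{Q',c})+O(n^{-2}).$$

The rescaled intensities in $Q$ are $\lambda(x_Q)+o(1)$ uniformly. Thus both one-cell laws have density $\simeq1$ relative to the homogeneous Poisson law with intensities $\lambda(x_Q)$. Summing over the $(1+o(1))n/\ell^d$ cells gives Riemann sums for the stated integrals. ∎

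To control interactions across cell boundaries we use the argument of Rogers and Wagner (1978). For a function $u'$ put
$$D[u']=\sum_iu'(X_i,\mathbb T^i)-m_r\int u'(x,\mathbb T)f^n_r(x)\,dx .$$

**Lemma 3.** *Suppose that $|u'|\le1$ and that, for every $x$ and every configuration, there are at most $2k$ points whose deletion changes $u'(x,\cdot)$. Let $\mathcal E$ be the event that $u'(X_1,\mathbb T^1)$ or some $u'(X_1,\mathbb T^{1l})$ is nonzero. Then*
$$|\mathrm ED[u']|\le4k,\qquad \|D[u']\|_2\le4k+\{(8k+1)m_r\mathrm P[\mathcal E]\}^{1/2}.$$

*Proof.* Let $\xi_i=u'(X_i,\mathbb T^i)-\int u'(x,\mathbb T^i)f_r^n(x)\,dx$. Then $|D[u']-\sum\xi_i|\le4k$, $\mathrm E\xi_i=0$ and $\mathrm E\xi_i^2\le\mathrm P[\mathcal E]$.

Let $\xi_i^l$ be $\xi_i$ computed after deleting $X_l$. Integration over $X_i$ or $X_l$ shows that $\mathrm E\xi_i\xi_l=\mathrm E(\xi_i-\xi_i^l)(\xi_l-\xi_l^i)$ for $i\ne l$. By Cauchy–Schwarz and exchangeability this is at most $\mathrm E(u'(X_i,\mathbb T^i)-u'(X_i,\mathbb T^{il}))^2$. The sum of these bounds over $l$ is at most $8k\mathrm P[\mathcal E]$. ∎

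Put $D=D[u]=m_r(\hat p^{CV}-p_{rs}(\mathbb T))$. Put $W=D[\bar u]$, where $\bar u(x,\mathbb T)=\bar u_{\lambda(x_Q)}(x,\mathbb T_Q)$ for $x\in Q$. Then $W$ is a sum of cell functions $\simeq w_{\lambda(x_Q)}$.

Take $u'=u-\bar u$ and measure distances in the rescaled cell. The event $\mathcal E$ fails if the ball of radius $\sqrt\ell$ around $X_1$ lies in its cell and contains at least $k+1$ other points. So $\limsup\mathrm P[\mathcal E]\le C\ell^{-1/2}$, with $C$ independent of the frame. Lemma 3 gives
$$|\mathrm ED|\le4k,\qquad|\mathrm EW|\le4k,\qquad \limsup n^{-1/2}\|D-W\|_2=O(\delta).\tag{6}$$

We can now define the estimators. Pool the cells whose centers are within $n^{-1/(2d)}$ of $x_Q$. Divide their class counts by $n$ times their volume in $\mathfrak X$, and project the result on $\Lambda$. This gives $\hat\lambda_Q$, which depends only on the list $\mathcal N$ of class counts of all cells. By Chebyshev's inequality, $\max_Q\mathrm E|\hat\lambda_Q-\lambda(x_Q)|\to0$. For $1\le K\le M$ put
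$$G_K=\sum_Q\sum_{j=K+1}^MU_{j,\hat\lambda_Q}(\mathbb T_Q),\qquad \tilde p_K=\hat p^{CV}-G_K/m_r .\tag{7}$$
Let $G_K^0$ and $\tilde p_K^0$ be the same expressions with $\lambda(x_Q)$ in place of $\hat\lambda_Q$.

Choose a basis $(\phi_a)$ of $V$ in which each $\phi_a$ is supported on a single class $c(a)$. Let $e_{Q,a}$ be the mean of $\phi_a$ at a point of class $c(a)$, given that the point falls in $Q$. Put
$$e_Q=\max_a|e_{Q,a}|,\qquad B_j=\sum_Qe_Q^j .$$
The $e_Q$ are bounded. Subtracting a Taylor polynomial from the density shows that
$$e_Q\le Cn^{-\beta'/d}\quad\text{on a $\beta'$-model with }\beta'\le\beta.\tag{8}$$

Given $\mathcal N$, the cells are independent, and so are the points within a cell. Expanding $h_{j,\lambda}$ in products of basis functions gives
$$|\mathrm E[U_{j,\lambda}(\mathbb T_Q)\mid\mathcal N]|\le C2^{|\mathbb T_Q|}e_Q^j$$
for every $\mathcal N$-measurable $\lambda\in\Lambda$. Hence the conditional means of $G_K$ and $G_K^0$ have $L^4$ norm at most $CB_{K+1}$. After conditional centering, the cell terms are independent and bounded by $C2^{|\mathbb T_Q|}$. Therefore
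$$\|G_K\|_4\le C(\sqrt n+B_{K+1}),\qquad|\mathrm EG_K^0|\le CB_{K+1}.\tag{9}$$
In the same way, continuity in $\lambda$ gives
$$\mathrm E\operatorname{Var}(G_K-G_K^0\mid\mathcal N)\le C\sum_Q\mathrm E\Big[4^{|\mathbb T_Q|}\max_{2\le j\le M}\|h_{j,\hat\lambda_Q}-h_{j,\lambda(x_Q)}\|_\infty^2\Big]=o(n).$$

Suppose that $B_{K+1}=o(\sqrt n)$. Then $\|G_K-G_K^0\|_2$ and $\mathrm EG_K^0$ are $o(\sqrt n)$. By Lemma 2, (5) and (4),
$$\lim\frac{\operatorname{Var}(W-G_K^0)}n=\int\Big(\lambda_r\psi^2+\sum_{j=2}^K\tilde v_j\Big)dx-\frac1{\pi_r}\Big(\int\lambda_r\psi\,dx\Big)^2+O(\delta)=\pi_rS_K(\mathbf f)+O(\delta).$$
Since $m_r(\tilde p_K-p_{rs}(\mathbb T))=D-G_K$, it follows from (6) that
$$B_{K+1}=o(\sqrt n)\quad\Longrightarrow\quad R_n(\tilde p_K,\mathbf f^n)=S_K(\mathbf f)+O(\delta)+o(1).\tag{10}$$
The same holds for $\tilde p_K^0$.

For $K=M$ there is no correction, so no condition is needed, and $S_M=S_\infty+O(\delta)$. For $K=J$ the condition holds on a $\beta$-model, because (8) gives $B_{J+1}\le Cn^{1-(J+1)\beta/d}$. Letting $\delta\to0$ sufficiently slowly with $n$, we obtain our first result.

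**Theorem 1.** *Let $\mathcal F$ be a $\beta$-model. Uniformly on $\mathcal F$, $R_n(\hat p^{CV},\mathbf f)\to S_\infty(\mathbf f)$. There is an estimator $\tilde p$ such that, uniformly on $\mathcal F$, $R_n(\tilde p,\mathbf f)\to S_{J(\beta)}(\mathbf f)$.*

In words, the $j$th component of the CV deviation can be computed from the data up to a bias of order $n^{-j\beta/d}$. The estimator subtracts those components whose bias is negligible against $n^{-1/2}$.

## 5 Lower bound for arbitrary estimators

We now show that the first $J$ components cannot be reduced. Let $\beta$ be noncritical, and fix $\mathbf f$ in a $\beta$-model $\mathcal F$. We build a prior with a real parameter $\theta$ whose score imitates these components. Then we apply the integration by parts behind the van Trees inequality (Gill and Levit 1995).

Choose a smooth $\gamma$ with $\int\gamma=0$ such that $\gamma/f_r$ is uniformly within $\delta$ of $\psi(\lambda(\cdot))-\mathrm E\psi(\lambda(X))$. Let $\mathbf f^\theta$ be $\mathbf f$ with $f_r$ replaced by $f_r+\theta\gamma$. Put
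$$t_n=n^{-1/2}\log n,\qquad\varepsilon=n^{-\beta/d}/\log n .$$
Give $\theta$ the density proportional to $(t_n^2-\theta^2)^2$ on $[-t_n,t_n]$. Its Fisher information is $O(t_n^{-2})=o(n)$.

In each cell add $f_c(x_Q)\phi_Q(\cdot,c)$ to $f_c^\theta$, where $\phi_Q\in V$ will be random. This leaves the probability of every cell unchanged. The likelihood ratio relative to $\mathbf f^\theta$ is $\prod_Q\mathcal L_Q(\phi_Q,\mathbb T_Q)$, where
$$\mathcal L_Q(\phi,\zeta)=\prod_{z\in\zeta}(1+\omega(z)\phi(z)),\qquad\omega(x,c)=f_c(x_Q)/f_c^\theta(x)=1+o(1).$$

For distinct nodes $a_0,\dots,a_j$, $j\ge1$, let $\Delta[\phi;a_0,\dots,a_j]$ be the signed measure on $V$ with mass $\prod_{l\ne i}(a_i-a_l)^{-1}$ at $a_i\phi$. Its total mass is zero. Integration against it takes a divided difference, which equals the $j$th derivative at an intermediate point divided by $j!$. Hence
$$\int\mathcal L_Q\,d\Delta[\phi;a_0,\dots,a_j]\simeq U[\phi^{\otimes j}]\qquad\text{if }\max|a_i|\to0.\tag{11}$$

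Symmetric tensors are spanned by tensor powers. So we can write $h_{j,\lambda}=\sum_bq_{jb}(\lambda)\phi_{jb}^{\otimes j}$, with finitely many fixed $\phi_{jb}\in V$ and continuous coefficients. Let $\Phi\subset V$ be any finite set containing $0$ and all $i\phi_{jb}$ with $1\le i\le j$, $2\le j\le J$. Given $\theta$, let the $\phi_Q$ be independent with laws
$$\nu_{\theta,Q}=\operatorname{Unif}(\varepsilon\Phi)+\theta\sum_{j=2}^J\sum_bq_{jb}(\lambda(x_Q))\,\Delta[\phi_{jb};0,\varepsilon,\dots,j\varepsilon].\tag{12}$$
Since $t_n\varepsilon^{-j}\to0$ for $2\le j\le J$, these are probability measures for large $n$. Their masses on $\varepsilon\Phi$ are bounded away from zero.

The perturbations in different cells have disjoint supports, and their derivatives of order $i$ are $O(\varepsilon n^{i/d})$. So the whole perturbation of $\mathbf f$ tends to zero in $C^\beta$. The prior is therefore supported on $\mathcal F$ for large $n$. We write $\mathbf E$ for expectation over the prior and the training set together.

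Given $\theta$, the training set has density $\prod_{(x,c)\in\mathbb T}f_c^\theta(x)\prod_QL_Q(\mathbb T_Q)$, where $L_Q=\int\mathcal L_Q\,d\nu_{\theta,Q}$. We have $L_Q\simeq1$ and $1/L_Q\simeq1$. By (11),
$$\partial_\theta L_Q\simeq\sum_{j=2}^JU_{j,\lambda(x_Q)},$$
because differentiating $\omega$ contributes only $O(\varepsilon)C^{|\zeta|}$. Thus the score for $\theta$ is
$$Z=\sum_QZ_Q(\mathbb T_Q),\qquad Z_Q\simeq\frac{\gamma(x_Q)}{f_r(x_Q)}N_r+\sum_{j=2}^JU_{j,\lambda(x_Q)}.$$

Condition on $\theta$ and all $\phi_Q$. Every selection of their values gives a sequence of densities converging to $\mathbf f$. So Lemma 2, (4), (5) and (6) show, uniformly in these values, that both $\operatorname{Var}Z$ and $\operatorname{Cov}(D,Z)$ equal $m_r(S_J(\mathbf f)+O(\delta)+o(1))$.

The conditional mean of $Z_Q$ depends only on $\theta$ and $\phi_Q$, and it varies with $\phi_Q$ by $O(\varepsilon)$. Given $\theta$, these means are independent and their sum has expectation zero. Their sum therefore has second moment $O(n\varepsilon^2)=o(n)$.

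Let $Z^*$ be $Z$ plus the logarithmic derivative of the density of $\theta$. Recall that the conditional mean of $D$ is at most $4k$ in modulus. We conclude that
$$\mathbf E[Z^{*2}]=m_r(S_J(\mathbf f)+O(\delta)+o(1)),\qquad\mathbf E[DZ^*]=m_r(S_J(\mathbf f)+O(\delta)+o(1)).$$

Let $\tilde p$ be any estimator. Truncation to $[0,1]$ does not increase its loss, so we may assume that $G=m_r(\hat p^{CV}-\tilde p)$ is bounded. It is a function of $\mathbb T$ alone. The variable $Z^*$ is the $\theta$-derivative of the logarithm of the joint density of $(\theta,\mathbb T)$, and that density vanishes at $\theta=\pm t_n$. Hence $\mathbf E[GZ^*]=0$. The inequality $(D-G)^2\ge2(D-G)Z^*-Z^{*2}$ now gives, uniformly over all estimators,
$$m_r\mathbf E(\tilde p-p_{rs}(\mathbb T))^2\ge S_J(\mathbf f)-O(\delta)-o(1).\tag{13}$$
Here $\delta$ and $\mathbf f\in\mathcal F$ are arbitrary. Together with Theorem 1 this proves the main result.

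**Theorem 2.** *For noncritical $\beta$ and every $\beta$-model $\mathcal F$,*
$$\lim_{n\to\infty}\ \inf_{\tilde p}\ \sup_{\mathbf f\in\mathcal F}\ m_r\mathrm E_{\mathbf f}\big(\tilde p-p_{rs}(\mathbb T)\big)^2=\sup_{\mathbf f\in\mathcal F}\sum_{j=1}^{J(\beta)}\sigma_j^2(\mathbf f).$$

## 6 Estimators for unknown smoothness

Let $\beta'<\beta$ be noncritical. Let $\mathcal F\subset\mathcal F'$ be a $\beta$-model and a $\beta'$-model. Put
$$J=J(\beta),\qquad J'=J(\beta'),\qquad I=2\lfloor J/2\rfloor,\qquad\alpha=I\beta+(J+1-I)\beta'.\tag{14}$$
We show that the sign of $\alpha-d/2$ decides whether one estimator can serve both models. Bumps are defined using $\beta$, and frames have $M>J'+2$.

**Construction.** An even moment of the local irregularities $e_Q$ can be estimated, and on $\mathcal F'$ it bounds all higher moments. We treat two choices of integers $(K,H)$ together:

- $K=J$ and $H=I$, provided $\alpha>d/2$;
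- $K=H=I+2$, with no condition on $\alpha$.

In both cases we seek an estimator with risk at most $S_K+o(1)$ on $\mathcal F$ and at most $S_{J'}+o(1)$ on $\mathcal F'$.

If $K\ge J'$, Theorem 1 for $\mathcal F'$ provides one. Let $K<J'$. Then $H\ge2$, since $I=0$ and $\alpha>d/2$ would force $J'=1$. Put $y_n=\max(n^{1-H\beta/d},n^{1/2})\log^2n$. For both choices,
$$y_n\,n^{-(K+1-H)\beta'/d}=o(\sqrt n).\tag{15}$$

Consider $Y=\sum_Q\sum_aU[\phi_a^{\otimes H}](\mathbb T_Q)$. Since $H$ is even,
$$\mathrm EY=\sum_Q\sum_a\mathrm E\binom{N_{Q,c(a)}}{H}e_{Q,a}^H\asymp B_H .$$
By Lemma 2, $\operatorname{Var}Y=O(n)$. Let $[\,\cdot\,]$ denote truncation to $[-t_n,t_n]$, and define
$$\tilde p=\tilde p_{J'}+\rho\,[\tilde p_K-\tilde p_{J'}],\qquad\rho=(1-|Y|/y_n)_+ .$$

The number $\bar\rho=(1-\mathrm EY/y_n)_+$ satisfies $\|\rho-\bar\rho\|_2=O(\log^{-2}n)$. So replacing $\rho$ by $\bar\rho$ changes $\tilde p$ by $o(n^{-1/2})$ in $L^2$.

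Take a convergent sequence in $\mathcal F'$. Along the indices with $\bar\rho=0$ we are left with $\tilde p_{J'}$. Along the others $B_H\le Cy_n$, so $B_{K+1}=o(\sqrt n)$ by (8) and (15). Then (9) gives $\|\tilde p_K-\tilde p_{J'}\|_4=O(n^{-1/2})$, and removing the truncation also costs $o(n^{-1/2})$ in $L^2$. By (10) and convexity, in both cases
$$R_n(\tilde p,\mathbf f^n)\le\bar\rho S_K(\mathbf f)+(1-\bar\rho)S_{J'}(\mathbf f)+O(\delta)+o(1).$$
We have $S_K\le S_{J'}$. On $\mathcal F$, (8) gives $\mathrm EY=o(y_n)$, so $\bar\rho\to1$. Letting $\delta\to0$ slowly yields the required estimator.

**Obstruction.** Now let $\alpha<d/2$ and $\inf_{\mathcal F}\sigma_{J+1}^2>0$. Let $\tilde p$ be asymptotically minimax on $\mathcal F$. We show that $\tilde p$ must be close to $\tilde p_J^0$, and then give $\tilde p_J^0$ a large bias by a change of prior with bounded chi-square divergence. This comparison is in the spirit of Brown and Low (1996). Constants denoted by $C_0$ depend neither on the frame nor on the parameters $t,\delta,\mathbf f$ chosen below.

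Take a sequence in $\mathcal F$ that maximizes $S_J$ and converges uniformly, say to $\mathbf f^*$. Then $\sigma_{J+1}^2(\mathbf f^*)>0$, so $v_{J+1}(\lambda^*(x_0))>0$ for some $x_0$. By Lemma 1 and the spanning property of tensor powers, there is a function $\phi_0$ on some $[0,\ell_0]^d\times\mathcal K_0$, whose sections are bumps, such that
$$\langle\kappa_{J+1,\lambda},\phi_0^{\otimes(J+1)}\rangle_\lambda\ne0\quad\text{at }\lambda=\lambda^*(x_0).$$
By continuity there is a ball $\mathcal O\subset\mathfrak X$ with the following property. For all $x\in\mathcal O$ and all $\mathbf f$ uniformly near $\mathbf f^*$, this inner product at $\lambda(x)$ has one sign and modulus at least $1/C_0$.

Fix $t>0$ and $\delta$. Choose such an $\mathbf f\in\mathcal F$ with $S_J(\mathbf f)\ge\sup_{\mathcal F}S_J-\delta$. Choose a $\delta$-frame in which $\ell$ is a multiple of $\ell_0$ and $V$ contains the translates $\phi_y$ of $\phi_0$ to all $(\ell/\ell_0)^d$ subcubes. Put $U^*=\sum_yU[\phi_y^{\otimes(J+1)}]$. By (1), for $\lambda=\lambda(x)$ with $x\in\mathcal O$,
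$$\mathrm E_\lambda U^{*2}\le C_0\ell^d,\qquad\Big|\mathrm E_\lambda\Big[U^*\sum_{j=J+1}^MU_{j,\lambda}\Big]\Big|\ge\ell^d/C_0,\tag{16}$$
and the last expectation has constant sign.

Use the prior of Section 5, with $\Phi$ also containing $i\phi_y$ for $0\le i\le I$. Both $\tilde p$ and $\tilde p_J^0$ have average risk at most $S_J(\mathbf f)+O(\delta)+o(1)$, by Theorem 2 and (10). Their midpoint satisfies (13). The parallelogram identity gives
$$m_r\mathbf E(\tilde p-\tilde p_J^0)^2\le C_0\delta+o(1).\tag{17}$$

Put $\varepsilon'=n^{-\beta'/d}/\log n$. Let $\mathbf a$ consist of the small nodes $0,\varepsilon,\dots,I\varepsilon$, the large node $\varepsilon'$ and, if $J$ is odd, a second large node $-\varepsilon'$. There are $J+2$ nodes in all.

The masses of $\Delta[\phi;\mathbf a]$ at the large nodes are positive for large $n$. At $-\varepsilon'$ this holds because the defining product has $J+1$ negative factors, and this is where parity enters. The masses at the small nodes are $O(\varepsilon^{-I}\varepsilon'^{-(J+1-I)})$, which is $o(\sqrt n)$ because $\alpha<d/2$. Therefore
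$$\nu'_{\theta,Q}=\nu_{\theta,Q}+\mathrm I(x_Q\in\mathcal O)\frac t{\sqrt n}\sum_y\Delta[\phi_y;\mathbf a]$$
is a probability measure for large $n$.

These measures define a second prior, with expectation $\mathbf E'$ and cell likelihoods $L'_Q$. Its perturbations of $\mathbf f$ tend to zero in $C^{\beta'}$, so it is supported on $\mathcal F'$ for large $n$. By (11),
$$\sqrt n\,(L'_Q-L_Q)\simeq t\,\mathrm I(x_Q\in\mathcal O)\,U^*.\tag{18}$$

Given $\theta$, the functions $L_Q$ and $L'_Q$ are the densities of $\mathbb T_Q$ under the two priors, relative to its law under $\mathbf f^\theta$. By the proof of Lemma 2, that law has density $\simeq1$ relative to the homogeneous Poisson law. Also $\mathbf EG_J^0=o(\sqrt n)$ by (8) and (9). Summing over cells and using (16) and (18), we get
$$|\mathbf E'G_J^0|\ge(t/C_0-o(1))\sqrt n.\tag{19}$$

The likelihood ratio between the two laws of $(\theta,\mathbb T)$ is $\Gamma=\prod_QL'_Q/L_Q$. The law of $(\theta,\mathcal N)$ is the same under both priors, and given this pair the cells are independent. Hence
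$$\mathbf E[\Gamma^2\mid\theta,\mathcal N]=\prod_Q(1+\chi_Q),\qquad\chi_Q=\mathrm E_{\mathbf f^\theta}\big[(L'_Q-L_Q)^2/L_Q\mid\mathcal N\big].$$
Each $\chi_Q$ depends only on $\theta$ and the counts in $Q$. For independent Poisson counts with the same means, (16) and (18) give $\mathrm E^\circ(1+\chi_Q)^2\le1+(C_0t^2\ell^d+o(1))/n$.

To return to fixed class sizes, split the cells into two groups, each of volume at least $1/3$. For one group and one class, with total count $N$ and mean $\nu$, the density of the counts relative to the Poisson law is
$$\frac{\mathrm P[\operatorname{Poisson}(m_c-\nu)=m_c-N]}{\mathrm P[\operatorname{Poisson}(m_c)=m_c]}.$$
By Stirling's formula this is at most $C_0$, since $m_c-\nu\ge m_c/C_0$. Cauchy–Schwarz between the two groups now yields
$$\limsup\mathbf E\Gamma^2\le C_0e^{C_0t^2}.\tag{20}$$

Finally, $m_r(\tilde p-p_{rs}(\mathbb T))=m_r(\tilde p-\tilde p_J^0)+D-G_J^0$. Take $\mathbf E'$ of this identity. Bound the first term by Cauchy–Schwarz with (17) and (20), the second by (6), and the third by (19). This gives
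$$\liminf_{n\to\infty}\ \sup_{\mathcal F'}R_n(\tilde p,\cdot)^{1/2}\ge t/C_0-C_0\sqrt\delta\,e^{C_0t^2}.$$
Let $\delta\to0$ and then $t\to\infty$. We have proved the following.

**Theorem 3.** *Let $\beta'<\beta$ be noncritical, let $\mathcal F\subset\mathcal F'$ be a $\beta$-model and a $\beta'$-model, and use the notation (14).*

*(a) If $\alpha>d/2$, some estimator is asymptotically minimax on both models.*

*(b) If $\alpha<d/2$ and $\inf_{\mathcal F}\sigma_{J+1}^2>0$, every estimator that is asymptotically minimax on $\mathcal F$ has $\sup_{\mathcal F'}R_n\to\infty$.*

*(c) Whatever the value of $\alpha$, some estimator is asymptotically minimax on $\mathcal F'$ and has risk at most $S_{I+2}(\mathbf f)+o(1)$ uniformly on $\mathcal F$. Thus at most two extra components need to be kept.*

## 7 The 1NN-classifier and a numerical example

For the $1NN$-classifier all components can be calculated. Put $q_c=\lambda_c/\sum_{c'}\lambda_{c'}$, so that $\psi=q_s$. By scaling, $v_j/\lambda_r$ depends only on $(q_c)$, and we may take the total intensity to be one.

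Add a nonempty finite configuration $A$ to $\eta$. Suppose its nearest point to $x$ has class $c$ and lies on the boundary of the ball $\mathcal B$ centered at $x$. Then
$$\mathrm Eu(x,\eta+A)=q_s+e^{-|\mathcal B|}(\mathrm I(c=s)-q_s).$$
In the alternating sum over subsets of $A$, all terms cancel except that of the *farthest* point. Let $F(i)$ index the point farthest from $x_i$ among $x_1,\dots,x_j$, and let $\mathcal B_i$ be the ball centered at $x_i$ that reaches it. For $j\ge2$,
$$\kappa_j=(-1)^j\sum_{i=1}^j\mathrm I(c_i=r)\,e^{-|\mathcal B_i|}\big(\mathrm I(c_{F(i)}=s)-q_s\big).$$

Square this sum and average over the independent marks. A product of two different terms has mean zero unless the two points are farthest from each other or share their farthest point. So $v_j$ has three contributions.

1. The $j$ squares give $q_rq_s(1-q_s)$ times $\frac1{(j-2)!}\int_0^\infty e^{-2v}v^{j-2}dv=2^{1-j}$.

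2. If two points are farthest from each other, the remaining points lie in the intersection of their balls. Let $\vartheta_d$ be the fraction of a unit ball covered by another unit ball centered on its boundary. These pairs give $q_r^2(\mathrm I(r=s)-q_s)^2$ times $b_j=2^{1-j}\vartheta_d^{\,j-2}$.

3. Pairs with a common farthest point give $q_r^2q_s(1-q_s)$ times $a_j$. Here $a_2=0$. For $j\ge3$, writing $\mathcal B_x$ for the ball with center $x$ and radius $|x|$,
$$a_j=\frac1{(j-3)!}\iint_{|x-y|<\min(|x|,|y|)}e^{-|\mathcal B_x|-|\mathcal B_y|}\,|\mathcal B_x\cap\mathcal B_y|^{j-3}\,dx\,dy .$$

Dropping the restriction and replacing the intersection by the smaller ball gives $a_j\le2^{3-j}$. Also $b_j\le2^{1-j}$ and $q_r(\mathrm I(r=s)-q_s)^2\le q_s(1-q_s)$. This proves the next theorem.

**Theorem 4.** *For the $1NN$-classifier, evaluate $q_c=\pi_cf_c/\sum_{c'}\pi_{c'}f_{c'}$ at a point with density $f_r$, and put $\tau=\mathrm E[q_s(1-q_s)]$. Then $\sigma_1^2=\operatorname{Var}q_s$ and, for $j\ge2$,*
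$$\sigma_j^2=2^{1-j}\tau+a_j\mathrm E[q_rq_s(1-q_s)]+b_j\mathrm E[q_r(\mathrm I(r=s)-q_s)^2].$$
*In every dimension and for every $J\ge1$,*
$$2^{1-J}\tau\le S_\infty-S_J\le6\cdot2^{1-J}\tau .$$

On a $\beta$-model, $\tau$ is bounded away from zero. So the CV-estimator for the $1NN$-classifier is not asymptotically minimax on any $\beta$-model. For the same reason the positivity condition in Theorem 3(b) always holds for this classifier.

On the line, $\vartheta_1=1/2$ and $b_j=2^{3-2j}$. For $j\ge3$,
$$a_j=\frac1{(j-3)!}\int_0^\infty v^{j-3}(e^{-2v}-e^{-3v})\,dv=2^{2-j}-3^{2-j}.$$
Take two classes of equal size with $f_1(x)=\frac12+x$ and $f_2(x)=\frac32-x$, and let $r=s=1$. Then
$$\sigma_1^2=\frac{11}{576},\qquad\sigma_j^2=\frac{11}{48}2^{1-j}+\frac{79}{640}a_j+\frac{203}{1920}b_j\quad(j\ge2).$$
Table 1 gives the limits of the minimax constants of $\beta$-models shrinking to this pair.

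**Table 1.** Best attainable risk and risk of CV in the example

| Smoothness | $J$ | Limiting risk | Fraction of the CV risk |
|---|---|---|---|
| $\beta>1/4$ | 1 | 0.019 | 0.05 |
| $1/6<\beta<1/4$ | 2 | 0.187 | 0.49 |
| $1/8<\beta<1/6$ | 3 | 0.278 | 0.73 |
| $1/10<\beta<1/8$ | 4 | 0.327 | 0.86 |
| CV-estimator | – | 0.380 | 1 |

To illustrate Theorem 3, take two spectral bands, so that $d=2$. One estimator is minimax for both $\beta=0.45$ and $\beta'=0.11$, although $J=2$ and $J'=9$. No estimator is minimax for both $\beta=0.55$ and $\beta'=0.45$, where $J=1$ and $J'=2$.

## 8 Discussion

The deviations of the CV-estimator need not reflect what a training set says about its own classifier. For the $1NN$-classifier and $\beta>d/4$, the unavoidable error is only the variance of the posterior probability $q_s$. As $d/\beta$ grows, the possible gain over CV falls exponentially, and Theorem 2 shows that no method can do better.

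Two boundary cases remain open. At a critical value of $\beta$, the proof in Section 5 works with $J-1$ in place of $J$. It places the minimax risk asymptotically between $\sup S_{J-1}$ and $\sup S_J$, but we have not found its value. Theorem 3 does not decide the case $\alpha=d/2$.

All our statements are asymptotic, with $d$ and $k$ fixed. They give no rule for choosing the frame at a given sample size. They also do not cover densities that approach zero, such as the normal densities in the experiments of Belyaev (2005).
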